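# Sharp step sizes for contractivity of the projection method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a sunny nonexpansive retraction of a smooth reflexive Banach space onto a closed convex set $C$, and let $A$ be $\mu$-strongly accretive and $1$-Lipschitz on $C$, with $0<\mu<1$. We study the interval of steps $\lambda$ for which $Q(I-\lambda A)$ is a contraction for all such $C$ and $A$. Its right endpoint is $2\mu$ in Hilbert spaces of dimension at least two, and the usual estimate in $L_p$, $p\ge2$, gives $2\mu/(p-1)$. We prove that the true endpoint in $L_p$, in dimension at least two, is $\min\{1,(e^{2p\mu}-1)/p\}$ up to absolute constants. In every smooth reflexive space it exceeds $6\mu/(3+\mu^2)$. The Hilbert space interval is nevertheless not valid in all spaces: the worst endpoint is $2\mu-\Theta(\mu^4)$ as $\mu\to0$. As an application, we remove the smoothness constant from a convergence theorem of Yao, Noor, Noor and Liou for strongly accretive operators.

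**AMS subject classifications**: 47H06, 47J20, 47J25, 46B20

**Key words**: strongly accretive mapping, variational inequality, step size, sunny nonexpansive retraction, Banach space

## 1. Introduction

Let $E\ne\{0\}$ be a real smooth Banach space with normalized duality mapping $J$, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E$. We look for $x^*\in C$ with

$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1}$$

If $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, the solutions of (1) are the fixed points of $Q(I-\lambda A)$ for any $\lambda>0$.

Suppose that $A$ is $\alpha$-strongly accretive and $L$-Lipschitz. After dividing $A$ by $L$ and putting $\mu=\alpha/L$, this means

$$\langle Ax-Ay,J(x-y)\rangle\ge\mu\|x-y\|^2,\quad\|Ax-Ay\|\le\|x-y\|,\quad\forall x,y\in C.\tag{2}$$

We assume $0<\mu<1$. In a Hilbert space, $Q(I-\lambda A)$ is a contraction for $0<\lambda<2\mu$, by an argument going back to Zarantonello [13].

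In Banach spaces, following Aoyama, Iiduka and Takahashi [1], Yao, Noor, Noor and Liou [12] studied the algorithm

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q[\beta_nu+(1-\beta_n)Q(x_n-\lambda_nAx_n)].\tag{3}$$

Their space is uniformly convex, has a weakly sequentially continuous duality mapping, and satisfies

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2.$$

After recalling the Hilbert space interval, they prove convergence under (2) for steps $\lambda_n\in[a,\mu/K^2]$, $a>0$, with further conditions on the parameters [12, Theorem 2]. In $L_p$, $p\ge2$, the bound $\mu/K^2$ equals $2\mu/(p-1)$, which tends to zero as $p$ grows.

When no retraction is involved, steps independent of the norm are known from work on strictly pseudocontractive mappings [8, 11]. The closest result we know is due to Davydov, Jafarpour, Proskurnikov and Bullo [6]. For $C=E$ finite-dimensional, they bound the Lipschitz constant of $I-\lambda A$ by $e^{-\lambda\mu}+e^\lambda-1-\lambda$. This allows steps up to $2\mu-\frac43\mu^2+O(\mu^3)$. For the $\ell_1$ and $\ell_\infty$ norms they allow steps up to $1$.

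We ask how far the bound $\mu/K^2$ can be raised. For a smooth reflexive space $E$, let $(0,\Lambda_E(\mu))$ be the interval of steps for which $Q(I-\lambda A)$ is a contraction, uniformly in $C$ and $A$. We show that $\Lambda_E(\mu)>6\mu/(3+\mu^2)$ for every such $E$. For $2\le p<\infty$ and dimension at least two, we prove

$$\Lambda_{L_p}(\mu)\asymp\min\Big\{1,\frac{e^{2p\mu}-1}{p}\Big\}$$

with absolute constants. Thus large $p$ helps: steps of order one become possible at $\mu\approx(\ln p)/(2p)$. Finally, we prove that

$$\inf_E\Lambda_E(\mu)=2\mu-\Theta(\mu^4),\quad\mu\to0.$$

Hilbert space is therefore asymptotically the worst space for this method, but Zarantonello's interval fails in some spaces that satisfy all the hypotheses of [12].

These sharpness statements concern contractivity. For convergence of (3) in all smooth reflexive spaces, they place the largest step between $2\mu-O(\mu^4)$ and $2\mu$.

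## 2. Preliminaries

A retraction $Q:E\to C$ is sunny if $Q(Qx+t(x-Qx))=Qx$ for $x\in E$ and $t\ge0$. A linear projection of norm one is an example.

We call a bounded linear operator $B$ *$\mu$-admissible* if $\|B\|\le1$ and $\|e^{-tB}\|\le e^{-\mu t}$ for all $t\ge0$. Here $\mu=0$ is allowed. In a smooth space, the second condition is equivalent to $\langle Bx,Jx\rangle\ge\mu\|x\|^2$ for all $x$, by [9].

**Lemma 1** (see [1, 12]). *A sunny nonexpansive retraction $Q$ of a smooth space onto $C$ satisfies $\langle x-Qx,J(y-Qx)\rangle\le0$ for $x\in E$, $y\in C$. Consequently,*
$$\|Qx-Qy\|^2\le\langle x-y,J(Qx-Qy)\rangle,\quad\forall x,y\in E.$$

**Lemma 2** (see [4]). *The range of a norm-one projection on an $L_p$-space, $1<p<\infty$, is isometric to an $L_p$-space.*

The next lemma adapts the linearization technique of Lindenstrauss [7]; see also [3, Chapter 7].

**Lemma 3.** *Let $E$ be smooth and reflexive, let $Q:E\to C$ be a nonexpansive retraction, and let $A$ satisfy (2). Let $X$ be the closed span of $C-C$.*

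*(i) There is a linear projection $P$ of $E$ onto $X$ with $\|P\|\le1$ and $\langle w-Pw,Jv\rangle=0$ for all $w\in E$, $v\in X$.*

*(ii) For all $x,y\in C$ there is a $\mu$-admissible operator $B$ on $X$ with $B(x-y)=P(Ax-Ay)$.*

**Proof.** For a finite set $F\subset C$, put $V_F=\operatorname{span}(F-F)$. These spaces form a directed family whose union is dense in $X$.

(i) Fix $w\in E$. Take $c$ in the relative interior of $\operatorname{conv}F$ and put $w_s=(Q(c+sw)-c)/s\in X$. If $v\in V_F$ and $s>0$ is small, then $c-sv\in C$, so $\|w_s+v\|\le\|w+v\|$. Take weak cluster points, first as $s\to0$ and then along $F$. We obtain $Pw\in X$ with $\|Pw+v\|\le\|w+v\|$ for all $v\in X$.

Hence $\|v+tPw\|\le\|v+tw\|$ for all real $t$. Differentiation at $t=0$ gives $\langle w-Pw,Jv\rangle=0$. This relation determines $Pw\in X$ uniquely, so $P$ is a linear projection. The choice $v=0$ gives $\|P\|\le1$.

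(ii) Let $F$ contain $x$ and $y$. A Lipschitz map from a finite-dimensional domain into a reflexive space is differentiable almost everywhere [3, Chapter 6]. Each derivative $D:V_F\to E$ of $A$ in the relative interior of $\operatorname{conv}F$ satisfies
$$\|D\|\le1,\qquad\langle Dv,Jv\rangle\ge\mu\|v\|^2.$$
Average these derivatives over the points $(1-\epsilon)(y+s(x-y))+\epsilon w$, with $s$ uniform in $[0,1]$ and $w$ uniform in $\operatorname{conv}F$. The average satisfies the same inequalities. Integration in $s$ shows that its value at $x-y$ tends to $Ax-Ay$ as $\epsilon\to0$.

Take pointwise weak cluster points as before and extend by continuity. This gives $D_0:X\to E$ with the same two properties and $D_0(x-y)=Ax-Ay$. Put $B=PD_0$. □

For the spaces $L_p$ we write $q=p/(p-1)$ and $x^\#=|x|^{p-2}x$. We shall use the fact that, for $p\ne2$, the means of $x$ and $x^\#$ can be prescribed independently. The same nonlinearity underlies the estimate of the numerical index of $L_p$ in [10].

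**Lemma 4.** *Let $p\ge3$. For real $s,g$, let $M(s,g)$ be the infimum of $\mathbb E|x|^p$ over finitely valued random variables with $\mathbb Ex=s$ and $\mathbb Ex^\#=g$. There is an absolute constant $H\ge1$ such that*
$$M(s,g)\le H(|s|^p+|g|^q).$$
*Moreover, $M(s,1)\le s^{-1/(p-2)}$ for $0<s\le1$.*

**Proof.** Let $x$ take the values $s/(1-1/p)$, $t$ and $-t/2$ with probabilities $1-1/p$, $1/(3p)$ and $2/(3p)$. Then $\mathbb Ex=s$. Put $g'=g-(1-1/p)^{2-p}s^\#$ and choose $t$ so that $(1-2^{2-p})t^\#=3pg'$. Then $\mathbb Ex^\#=g$ and
$$\mathbb E|x|^p\le e|s|^p+6(6p)^{1/(p-1)}|g'|^q,\qquad|g'|\le|g|+e|s|^{p-1}.$$
This gives the first bound. For the second, let $x$ equal $t=s^{-1/(p-2)}$ with probability $s/t$, and $0$ otherwise. □

The last three lemmas are needed for the fourth-order result.

**Lemma 5.** *For $0<\tau\le\pi/2$, the functions*
$$F(y)=\frac{\sin\tau y-y\sin\tau}{\cos(\pi y/2)},\qquad G(y)=1-\cos\tau y-F(y)\sin\frac{\pi y}2$$
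*are holomorphic in $|y|<3$ and have nonnegative Taylor coefficients $F_k,G_k$ at zero.*

**Proof.** Put $r_n=n\sin\tau-\sin n\tau$. Then $r_{2m+1}=4\sin\tau\sum_{i=1}^m\sin^2i\tau\ge0$. Average the inequality
$$\sin^2(m+1)\tau\le2\sin^2i\tau+2\sin^2(m+1-i)\tau$$
over $1\le i\le m$. We get
$$r_{2m+3}\le\Big(1+\frac4m\Big)r_{2m+1}\le\Big(\frac{2m+3}{2m+1}\Big)^4r_{2m+1}.$$
Thus $r_n/n^4$ is nonincreasing along the odd integers $n\ge3$.

The function $F$ is odd and $G$ is even. Their only singularities are simple poles at $\pm3,\pm5,\dots$. Both are $O(|y|)$ on the circles $|y|=2N$, $N\in\mathbb N$; for $G$, use
$$G(y)=1-\frac{\cos((\pi/2-\tau)y)}{\cos(\pi y/2)}+y\sin\tau\tan\frac{\pi y}2.$$
The residue theorem gives, for odd $k\ge3$ and even $k\ge2$ respectively,
$$F_k=\frac4\pi\Big(\frac{r_3}{3^{k+1}}-\frac{r_5}{5^{k+1}}+\cdots\Big)\ge0,\qquad G_k=\frac4\pi\Big(\frac{r_3}{3^{k+1}}+\frac{r_5}{5^{k+1}}+\cdots\Big)\ge0.$$
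Finally, $F_1=\tau-\sin\tau$ and $G_0=0$. □

The following duality argument is in the spirit of the extremal algebras of Bollobás [5].

**Lemma 6.** *Suppose that $\|I-\lambda B\|\le1$ for every $\mu$-admissible $B$ on every finite-dimensional subspace of every $\ell_r$, $2\le r<\infty$. Then there is a real measure $\nu$ on $\mathbb N_0\times[0,\infty)$, of total variation at most $1$, such that*

$$1-\lambda z=\int z^ke^{-t(z-\mu)}\,d\nu(k,t),\qquad|z|\le1,\ \operatorname{Re}z\ge\mu.\tag{4}$$

**Proof.** We first extend the hypothesis to all finite-dimensional spaces. If $B$ is $\mu$-admissible, put $B'=(1-\epsilon)B+\epsilon\frac{1+\mu}2I$. Then $\|B'\|<1$, and $\|I-sB'\|<1-s\mu$ for some small $s>0$. These inequalities imply $\mu$-admissibility, and they survive a small change of norm. Every finite-dimensional norm is a limit of norms of subspaces of the spaces $\ell_r$. Hence $\|I-\lambda B'\|\le1$, and we let $\epsilon\to0$.

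Now let $Z$ be a finite subset of $\Omega=\{|z|<1,\ \operatorname{Re}z>\mu\}$. For $z\in Z$, the integrand in (4) vanishes at infinity. The restrictions to $Z$ of all integrals in (4) with $\|\nu\|\le1$ therefore form a compact, convex, symmetric subset of $\mathbb C^Z$. Take this set as the unit ball of its real span.

Multiplication by $z$ is $\mu$-admissible on this space, and the constant $1$ lies in the unit ball. So $1-\lambda z$ lies in the unit ball too. By weak* compactness, one measure serves for all $z\in\Omega$. Dominated convergence extends (4) to the closure. □

**Lemma 7.** *Let $a,b$ be real. Let $d_m\ge0$ for $m\ge2$, and $c_{kj}\ge0$ for $k\ge0$, $j\ge1$, $k\equiv j\pmod2$. Suppose that $\sum md_m$ and $\sum jc_{kj}$ are finite and that*

$$iy(1-y^2)=a+by^2+\sum_md_my^{2m}+\sum_{k,j}c_{kj}y^ke^{ij\pi(1-y)/2},\quad0\le y\le1.\tag{5}$$

*Then $\sum md_m\ge1/(2\pi)$.*

**Proof.** Put $\eta=1-y$. Multiply (5) by $e^{-i\pi\eta/2}$ and take imaginary parts:
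$$y(1-y^2)\cos\frac{\pi\eta}2+\Big(a+by^2+\sum d_my^{2m}\Big)\sin\frac{\pi\eta}2=\sum c_{kj}y^k\sin\frac{(j-1)\pi\eta}2.$$
Let $g=\frac\pi2\sum(j-1)c_{kj}$. The right side is at most $g\eta$, and it equals $g\eta+o(\eta)$ by dominated convergence. The left side has an expansion up to $o(\eta^2)$, so its coefficient of $\eta^2$ is nonpositive. That is,

$$3+\pi b+\pi\sum md_m\ge0.\tag{6}$$

Next put $I_k(x)=\int_0^1(1-\eta)^k\cos x\eta\,d\eta$. For $k\ge2$ this function is nonincreasing on $(0,\infty)$. This is a case of a theorem of Askey [2], and we verify it directly. We have
$$I_2(x)=\frac{2(x-\sin x)}{x^3},\qquad I_2'(x)=-\frac{2(2+\cos x)}{x^4}\Big(x-\frac{3\sin x}{2+\cos x}\Big).$$
The last bracket vanishes at zero and has derivative $(1-\cos x)^2/(2+\cos x)^2$, so $I_2'\le0$. For $k\ge3$, $I_k(x)$ is a positive multiple of $\int_0^1s^3(1-s)^{k-3}I_2(sx)\,ds$.

Apply to (5) the functional
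$$f\mapsto\operatorname{Re}\int_0^1f(1-\eta)(e^{i\pi\eta}-e^{2i\pi\eta})\,d\eta.$$
Its value on $y^ke^{ij\pi\eta/2}$ is $I_k(j\pi/2+\pi)-I_k(j\pi/2+2\pi)$. For $k\ge2$ this is nonnegative by monotonicity. For $k=0$ and even $j$ it is zero. For $k=1$ and odd $j$ it is positive, since $I_1(x)=x^{-2}$ when $\cos x=0$.

The values on $y^2$ and $iy(1-y^2)$ are $3/(2\pi^2)$ and $-21/(4\pi^3)$. Hence $b\le-7/(2\pi)$, and (6) finishes the proof. □

## 3. Main results

Fix $\mu$. Let $N_E(\lambda)$ be the supremum of the Lipschitz constants of $Q(I-\lambda A)$, taken over all closed convex sunny nonexpansive retracts $C$ of $E$ and all $A:C\to E$ satisfying (2).

**Theorem 1.** *Let $E$ be smooth and reflexive. Then*

$$N_E(\lambda)=\sup\|I-\lambda B\|,\tag{7}$$

*where $B$ runs over the $\mu$-admissible operators on ranges of norm-one projections of $E$. There is a number $\Lambda_E(\mu)$ such that $N_E(\lambda)<1$ for $0<\lambda<\Lambda_E(\mu)$ and $N_E(\lambda)>1$ for $\lambda>\Lambda_E(\mu)$. It satisfies*

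$$\frac{6\mu}{3+\mu^2}<\Lambda_E(\mu)\le2.\tag{8}$$

**Proof.** Given $x,y\in C$, take $B$ from Lemma 3. The vector $v=Q(x-\lambda Ax)-Q(y-\lambda Ay)$ belongs to $X$. By Lemmas 1 and 3,
$$\|v\|^2\le\langle x-y-\lambda(Ax-Ay),Jv\rangle=\langle(I-\lambda B)(x-y),Jv\rangle.$$
This proves one inequality in (7). For the other, let $Q$ be the projection and take $A=B$.

By (7), $N_E$ is convex, $N_E(0)=1$ and $N_E(\lambda)\ge|1-\lambda|$. Taylor's formula
$$I-\lambda B=e^{-\lambda B}-\int_0^\lambda(\lambda-t)B^2e^{-tB}\,dt$$
gives, with $s=\lambda\mu$,

$$N_E(\lambda)\le e^{-s}+\mu^{-2}(e^{-s}-1+s).\tag{9}$$

The right side is less than $1$ exactly when $s/(1-e^{-s})<1+\mu^2$. Since $s/(1-e^{-s})\le1+s/2+s^2/12$, this holds for $s=6\mu^2/(3+\mu^2)$. The remaining assertions follow by convexity. □

**Remark 1.** *The retraction is essential here. In $\ell_p^2$, $p\ge2$, let $C=\{(t,t):t\in\mathbb R\}$ and $A(t,t)=(t,(2\mu-1)t)$. Then (2) holds. For fixed $p$ and $\lambda=O(\mu)$, the squared Lipschitz constant of $I-\lambda A$ is $1-2\lambda\mu+(p-1)\lambda^2+O(\mu^3)$. An argument that estimates $I-\lambda A$ alone therefore cannot improve $\mu/K^2$ to leading order.*

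We next find the order of $\Lambda_E(\mu)$ in $L_p$, uniformly in both parameters.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for $2\le p<\infty$, $0<\mu<1$ and every real $L_p$-space $E$ of dimension at least two,*
$$c_1\min\Big\{1,\frac{e^{2p\mu}-1}p\Big\}\le\Lambda_E(\mu)\le c_2\min\Big\{1,\frac{e^{2p\mu}-1}p\Big\}.$$

**Proof.** All implied constants in this proof are absolute. Let $H$ be as in Lemma 4. The main estimate is that every $0$-admissible $B$ on an $L_p$-space satisfies

$$\|I-\lambda B\|\le1+\frac\lambda{2p}\big(\ln(p\lambda)+H_0\big),\qquad\frac1p\le\lambda\le\frac1{12H},\tag{10}$$

with an absolute constant $H_0>0$. This range of $\lambda$ forces $p\ge12$.

Compression by a conditional expectation preserves admissibility, and simple functions are dense. So it suffices to prove (10) in $\ell_p^n$. Let $d_i\in[0,1]$ be the diagonal entries of $B$, and let $R$ be its off-diagonal part. Fix $f,g$ with $\|f\|_p=\|g\|_q=1$.

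*Step 1: two bounds for $R$.* Put
$$a=\ln(8Hp\lambda),\qquad\kappa=e^{a/(p-1)},\qquad\Psi(s,h)=\kappa M(s/\kappa,h).$$
Then $8\le e^a\le p$ and $1\le\kappa\le2$. By Lemma 4,

$$\lambda\Psi(s,h)\le\frac{|s|^p}{8p}+H\lambda\kappa|h|^q\le\frac{|s|^p}{8p}+\frac{|h|^q}6.\tag{11}$$

For a random vector $x$ with independent coordinates, accretivity gives
$$0\le\mathbb E\langle Bx,x^\#\rangle=\langle R\,\mathbb Ex,\mathbb Ex^\#\rangle+\sum d_i\,\mathbb E|x_i|^p.$$
Therefore, for every vector $h$,

$$-\langle Rf,h\rangle\le\sum d_i\Psi(f_i,h_i).\tag{12}$$

The second bound uses $\|B\|\le1$. Let $\|h\|_q\le1$, and define $v$ by $v^\#=h$. Take independent pairs
$$(x_i,y_i)=\begin{cases}(-v_i,\,-ph_i)&\text{with probability }1/p,\\ \big(\frac{pf_i+v_i}{p-1},\,0\big)&\text{otherwise.}\end{cases}$$
Then $\mathbb Ex=f$, $\mathbb Ey=-h$ and $\mathbb Ex_iy_i=|h_i|^q$. Also
$$\mathbb E\|x\|_p^p\le\frac1p+\Big(\frac{p+1}{p-1}\Big)^p\le9,\qquad\mathbb E\|y\|_q^q=p^{q-1}\|h\|_q^q.$$
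Young's inequality gives $\langle Bx,y\rangle\le\|x\|_p^p/(9p)+9^{q-1}\|y\|_q^q$. Taking expectations, we obtain

$$-\langle Rf,h\rangle\le\frac1p+\sum(\theta-d_i)|h_i|^q,\qquad\theta=(9p)^{1/(p-1)}.\tag{13}$$

*Step 2: proof of (10).* Let
$$S=\Big\{i:\ 2d_i\ge\theta+\frac1p+\frac1{4p\lambda}\Big\}.$$
Apply (13) to $g1_S$ and (12) to $g1_{S^c}$. This gives $\langle f-\lambda Bf,g\rangle\le\lambda/p+\sum T_i$, where
$$T_i=(1-\lambda d_i)f_ig_i+\begin{cases}\lambda d_i\Psi(f_i,0)+\lambda(\theta-d_i)|g_i|^q,&i\in S,\\ \lambda d_i\Psi(f_i,g_i),&i\notin S.\end{cases}$$
Thus (10) will follow by summation from

$$T_i\le\frac{|f_i|^p}p+\frac{|g_i|^q}q+\frac\lambda{2p}(a+O(1))|g_i|^q.\tag{14}$$

Let $i\in S$. Since $(8/7)^{1/(p-1)}\le1+1/(4p)$, Young's inequality gives
$$(1-\lambda d_i)f_ig_i\le\frac{7|f_i|^p}{8p}+\Big(1-\lambda d_i+\frac1{4p}\Big)\frac{|g_i|^q}q.$$
Together with (11) and the definition of $S$, this proves (14), even without its last term.

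Let $i\notin S$. If $g_i=0$, then (11) suffices. Otherwise, by homogeneity, we may take $g_i=1$. Write $s=f_i$, $d=d_i$ and $Y=|s|^p/p+1/q-s\ge0$. We must show that

$$\lambda d(\Psi(s,1)-s)\le Y+\frac\lambda{2p}(a+O(1)).\tag{15}$$

There are three cases.

- If $s\le1/2$, then (11) bounds the left side by $|s|^p/(8p)+1/6+\max\{-s,0\}$, which is at most $Y$.

- If $s\ge\kappa$, then $\kappa\le e^{-a}s^p$, so (11) bounds the left side by $s^p/(4p)$. With $w=s^p\ge8$ we have
$$pY=w-1-p(w^{1/p}-1)\ge w-3w^{1/3}\ge w/4,$$
which suffices.

- If $1/2\le s\le\kappa$, then the second part of Lemma 4 gives
$$\Psi(s,1)\le\kappa\,4^{1/(p-2)}\le1+\frac{a+O(1)}p.$$
Also $1-s\le Y+1/p$. Since $i\notin S$, $a\le\ln p$ and $a=O(p\lambda)$, we have $2da\le a+O(1)$. These three inequalities give (15).

This proves (10).

*Step 3: the lower bound.* If $B$ is $\mu$-admissible, then $B_0=(B-\mu I)/(1+\mu)$ is $0$-admissible. Given $\lambda'$ in the range of (10), put $\lambda=\lambda'/(1+\mu+\mu\lambda')\ge\lambda'/3$. Then $I-\lambda B=(1-\lambda\mu)(I-\lambda'B_0)$. By (7), (10) and Lemma 2,

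$$N_E(\lambda)\le1-\lambda\mu+\frac{\lambda(1+\mu)}{2p}\big(\ln(p\lambda')+H_0\big).\tag{16}$$

Choose
$$\lambda'=\min\Big\{\frac1{12H},\ \frac1p\exp\Big(\frac{2p\mu}{1+\mu}-H_0\Big)\Big\}.$$
This number is at least an absolute multiple of $\min\{1,e^{2p\mu}/p\}$. Indeed, $2p\mu^2\le1$ for $\mu\le(\ln p)/(2p)$, and $\lambda'$ is nondecreasing in $\mu$.

If $\lambda'\ge1/p$, then (16) gives $\Lambda_E(\mu)\ge\lambda'/3$. If $\lambda'<1/p$, then $p\mu=O(1)$, so $(e^{2p\mu}-1)/p=O(\mu)$ and (8) suffices.

*Step 4: the example.* The space $E$ contains $\ell_p^2$ as the range of a norm-one projection. Put $s=(1-\mu)/2$, $t=p^{-1/(p-1)}$ and
$$B=\begin{pmatrix}\mu+st/q&-s\\0&\mu+s\end{pmatrix}.$$
Then $\|B\|\le\mu+2s=1$. Young's inequality $x_2x_1^\#\le|x_2|^p+(t/q)|x_1|^p$ shows that $B$ is $\mu$-admissible.

Suppose that $0<\lambda\le1$ and $\|I-\lambda B\|\le1$. Put
$$d=\mu+st/q,\qquad\xi=\lambda(\mu+s),\qquad h=1-(1-\xi)^p.$$
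Then $|(1-\lambda d)x_1+\lambda sx_2|^p\le|x_1|^p+h|x_2|^p$ for all $x$. By duality,
$$(1-\lambda d)^q+(\lambda s)^qh^{1-q}\le1.$$
Bernoulli's inequality now gives $(\lambda s/h)^{q-1}\le t(1+q\mu/(st))$. Raising this to the power $p-1$, we obtain

$$\frac{p\xi}h\le\frac{1+\mu}{1-\mu}\exp\frac{p\mu}{st}.\tag{17}$$

As a function of $\xi$, $h$ is concave and vanishes at zero. Hence
$$p\xi=(1-\xi)h+(p+1)\int_0^\xi h\ge\Big(1+\frac{(p-1)\xi}2\Big)h.$$
So the left side of (17) is at least $1+p\lambda/8$.

If $\mu\le\ln(1+p)/(2p)$, the logarithm of the right side of (17) is
$$2p\mu+O(\mu\ln p)=2p\mu+O(\min\{1,p\mu\}).$$
Therefore $p\lambda=O(e^{2p\mu}-1)$. Apply this with $\lambda=\Lambda_E(\mu)/2$. For larger $\mu$ the minimum in the theorem equals $1$, and (8) applies. □

The statement for $1<p<2$ follows by transposition in (7), with $p$ replaced by $p/(p-1)$.

We now turn to the worst space.

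**Theorem 3.** *(i) If $\gamma>2\pi/3$, then for all sufficiently small $\mu$, every smooth reflexive space $E$ satisfies $\Lambda_E(\mu)>2\mu-\gamma\mu^4$.*

*(ii) If $0<\gamma<2/(3\pi)$, then for every sufficiently small $\mu$ there are a finite-dimensional subspace $E$ of some $\ell_r$, $2\le r<\infty$, and a linear $A:E\to E$ satisfying (2), such that*
$$\|I-(2\mu-\gamma\mu^4)A\|>1.$$
*In particular, $\Lambda_E(\mu)<2\mu-\gamma\mu^4$.*

The spaces in (ii) are uniformly convex and $2$-uniformly smooth. Their duality mappings are weakly sequentially continuous because the dimension is finite.

**Proof.** (i) Write $\lambda=\sin\tau$. The functions of Lemma 5 satisfy
$$1-i\lambda y=e^{-i\tau y}+G(y)+iF(y)e^{-i\pi y/2}.$$
Put $z=iy$ and substitute a $\mu$-admissible $B$ for $z$ in this identity of power series. With suitable signs,
$$I-\lambda B=e^{-\tau B}+\sum\pm G_kB^k+\sum\pm F_kB^ke^{-\pi B/2}.$$
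Now $F(1)=\frac2\pi(\sin\tau-\tau\cos\tau)$ and $G(1)=1-\cos\tau-F(1)$. Since the coefficients are nonnegative, (7) yields
$$N_E(\lambda)\le e^{-\mu\tau}+1-\cos\tau-\frac2\pi(1-e^{-\pi\mu/2})(\sin\tau-\tau\cos\tau).$$
For $\lambda\le2\mu$, the right side equals
$$1-x+\frac{x^2}2+\frac\pi{12}\mu^2\lambda^3+O(\mu^6),\qquad x=\frac{\lambda(2\mu-\lambda)}2.$$
At $\lambda=2\mu-\gamma\mu^4$ this is $1-(\gamma-2\pi/3)\mu^5+O(\mu^6)$, which is less than $1$ for small $\mu$.

(ii) Suppose that the assertion fails along a sequence $\mu\to0$, and put $\lambda=2\mu-\gamma\mu^4$. Lemma 6 supplies measures $\nu$. We show that their terms of order $\mu^3$ converge to an identity of the form (5).

*Step 1: phases.* Write $\mu=\sin\psi$ and $\omega=\cos\psi$. After rescaling $t$, formula (4) becomes

$$1-\lambda z=\int\varepsilon z^ke^{-t(z-\mu)/\omega}\,d\rho,\tag{18}$$

where $\rho$ is a positive measure of mass at most $1$ on triples $(k,t,\varepsilon)$, $\varepsilon=\pm1$. Define $\chi\in(-\pi,\pi]$ by
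$$e^{i\chi}=\varepsilon i^ke^{-i(t+(k-2)\psi)}.$$
The point $z_0=\mu+i\omega=ie^{-i\psi}$ satisfies $1-2\mu z_0=e^{-2i\psi}$. Evaluating (18) there gives $\int e^{i\chi}d\rho=1-\gamma\mu^5+i\gamma\mu^4\omega$. Thus the mass of $\rho$ is $1-O(\mu^5)$, and

$$\int(1-\cos\chi)\,d\rho\le\gamma\mu^5,\qquad\int\chi^2d\rho=O(\mu^5),\qquad\int\sin\chi\,d\rho=O(\mu^4).\tag{19}$$

*Step 2: masses.* Let $U=\{k=0,\ t<1,\ \varepsilon=1\}$ and $W=\{t\ge1\}$, and let $V$ be the remaining set. Put $w=\rho(W)$.

At $z=\mu$, formula (18) gives $(1-\mu)\rho\{k\ge1\}\le\lambda\mu$. The part of $V$ with $k=0$ has mass $O(\mu^5)$ by (19). Hence $\rho(V)=O(\mu^2)$.

On $U$ we have $\chi=2\psi-t$. By (19) and the Cauchy–Schwarz inequality on $V\cup W$,

$$\int_U\chi\,d\rho=O\big(\mu^{5/2}\sqrt{\mu^2+w}\big)=O(\mu^{7/2}+\mu^{3/2}w).\tag{20}$$

Consequently $\int_Ut\,d\rho\ge2\mu-O(\mu^3+\mu w)$. Also $\int_Ut^2d\rho=O(\mu^2)$. Therefore
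$$\int_U(1-e^{-\mu t})\,d\rho\ge2\mu^2-O(\mu^4+\mu^2w).$$

Next evaluate (18) at a point $z_1$ with $|z_1|=1$ and $\operatorname{Re}z_1=\mu(1+\omega)$. Since $|1-\lambda z_1|=1-2\mu^2+O(\mu^4)$, we get
$$\int(1-e^{-\mu t})\,d\rho\le2\mu^2+O(\mu^4).$$
Subtraction gives $\int_W\min\{t,1/\mu\}\,d\rho=O(\mu^3+\mu w)$. The left side is at least $w$, so

$$\int_W\min\{t,1/\mu\}\,d\rho=O(\mu^3).\tag{21}$$

*Step 3: passage to the limit.* Put $\sigma=\frac43\mu^3$. Fix $y\in[0,1)$ and take $z=\mu+i\omega y$ in (18). The integrand is then $\varepsilon z^ke^{-ity}$, and $|z|$ stays bounded away from $1$. We pass to subsequences, independent of $y$, as needed.

On $U$, (19)–(21) give
$$\int_Ue^{-ity}d\rho=\rho(U)e^{-2i\psi y}+O(\mu^{7/2})=\rho(U)(1-2i\psi y-2\psi^2y^2)+i\sigma y^3+o(\sigma).$$

On $W$, the measures $\rho/\sigma$ are bounded by (21), so we may assume that they converge vaguely. By (19), the limit is supported where $\varepsilon i^k=e^{it}$. This forces $t=j\pi/2$ with $j\ge1$ and $j\equiv k\pmod2$. Denote the limiting masses by $c_{kj}$. By (21), $\sum jc_{kj}<\infty$ and no mass escapes as $t\to\infty$. Large $k$ are controlled by $|z|^k$. Thus $W$ contributes
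$$\sigma\sum c_{kj}y^ke^{ij\pi(1-y)/2}+o(\sigma).$$

On $V$, the terms with $k>\mu^{-1/2}$ contribute $o(\sigma)$, again because of $|z|^k$. If $k\le\mu^{-1/2}$ and $\varepsilon i^k\ne1$, then $|\chi|\ge\pi/2-1-o(1)$, so these terms have mass $O(\mu^5)$. There remain the sets
$$V_m=\{k=2m,\ t<1,\ \varepsilon=(-1)^m\},\qquad1\le m\le\tfrac12\mu^{-1/2}.$$
On $V_m$ we have $|\chi|=t+2(m-1)\psi$. By (19) and the Cauchy–Schwarz inequality, the integral of $t$ over their union is $O(\mu^{7/2})$. Hence $V$ contributes $\sum_m\rho(V_m)(-z^2)^m+o(\sigma)$.

The first inequality in (19) also gives
$$\sum_m2(m-1)^2\rho(V_m)\le(\gamma+o(1))\mu^3.$$
We may therefore assume that $\rho(V_m)/\sigma\to d_m$ for each $m\ge2$, and then

$$\sum_{m\ge2}md_m\le\sum_{m\ge2}2(m-1)^2d_m\le\frac{3\gamma}4.\tag{22}$$

Insert the three contributions in (18) and divide by $\sigma$. For real numbers $a_\mu,b_\mu,h_\mu$ independent of $y$, we obtain
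$$a_\mu+ih_\mu y+b_\mu y^2+iy^3+\sum_{m\ge2}d_my^{2m}+\sum c_{kj}y^ke^{ij\pi(1-y)/2}\longrightarrow0.$$
The choices $y=0$ and $y=1/2$ show that $a_\mu,b_\mu,h_\mu$ converge. The limiting identity extends to $y=1$ by continuity, and its imaginary part there gives $\lim h_\mu=-1$.

We have reached (5). Lemma 7 and (22) give $\gamma\ge2/(3\pi)$, a contradiction. □

## 4. Applications

We return to algorithm (3).

**Theorem 4.** *Let $E$ be smooth and reflexive, let $Q$ be a sunny nonexpansive retraction onto $C$, and let $A$ satisfy (2). Let $u\in E$, $x_0\in C$ and $\alpha_n,\beta_n\in[0,1]$. Assume that*

*(i) $\sum(1-\alpha_n)=\infty$;*

*(ii) $\beta_n\to0$;*

*(iii) the steps $\lambda_n$ lie in a compact subinterval of $(0,\Lambda_E(\mu))$.*

*Then (3) converges strongly to the unique solution of (1). In particular, all steps in $[a,6\mu/(3+\mu^2)]$, $a>0$, are allowed.*

*For every constant step $\lambda>2\mu$, convergence can fail in the Euclidean plane, even with constant $\alpha_n\in(0,1)$ and $\beta_n=1/(n+2)$.*

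**Proof.** By Theorem 1, the maps $Q(I-\lambda_nA)$ have a common contraction factor $k<1$. Their common fixed point $x^*$ is the unique solution of (1). Therefore
$$\|x_{n+1}-x^*\|\le\big(1-(1-\alpha_n)(1-k)\big)\|x_n-x^*\|+(1-\alpha_n)\beta_n\|u-x^*\|.$$
Conditions (i) and (ii) now give $x_n\to x^*$.

For the last assertion, take $C=E=\mathbb C$, $u=0$ and $x_0=1$. Let $A$ be multiplication by $z_0=\mu+i\sqrt{1-\mu^2}$. Then $|1-\lambda z_0|>1$. For a small constant $\alpha_n=\delta>0$, step $n$ multiplies $x_n$ by $\delta+(1-\delta)(1-\beta_n)(1-\lambda z_0)$. These factors are nonzero, and their moduli tend to a limit greater than $1$. Hence $|x_n|\to\infty$. □

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. If $E$ is an $L_p$-space, $2\le p<\infty$, and $\mu\ge(\ln p)/p$, then $N_E(\lambda)\le1-c\mu$ for a step $\lambda$ depending only on $p$ and $\mu$.*

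**Proof.** Put $\lambda'=\min\{1/(12H),e^{-H_0}\}$. If $p\ge1/\lambda'$, then (16) gives $N_E(\lambda)\le1-\lambda\mu/4$ with $\lambda\ge\lambda'/3$. Otherwise $\mu$ is bounded below by an absolute constant, and (9) gives $N_E(\mu/2)\le1-\mu^2/4$. □

In this regime the iteration $x_{n+1}=Q(x_n-\lambda Ax_n)$ reduces the error by a factor $\epsilon$ in $O(\mu^{-1}\ln(1/\epsilon))$ steps. The estimate based on the smoothness constant gives $O(p\mu^{-2}\ln(1/\epsilon))$.

**Remark 2.** *The examples in Theorems 2 and 3 show where contractivity is lost; they do not show divergence there. We do not know whether (3) converges for all nonlinear $A$ when $\Lambda_E(\mu)\le\lambda<2\mu$. Nor do we determine the leading constant in Theorem 3 beyond the bounds $2/(3\pi)$ and $2\pi/3$.*

## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. **2006**(2006), Art. ID 35390.

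[2] R. Askey, *Radial characteristic functions*, Technical Report 1262, Mathematics Research Center, University of Wisconsin, Madison, 1973.

[3] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society, Providence, 2000.

[4] S. J. Bernau, H. E. Lacey, *The range of a contractive projection on an $L_p$-space*, Pacific J. Math. **53**(1974), 21–41.

[5] B. Bollobás, *The numerical range in Banach algebras and complex functions of exponential type*, Bull. London Math. Soc. **3**(1971), 27–33.

[6] A. Davydov, S. Jafarpour, A. V. Proskurnikov, F. Bullo, *Non-Euclidean monotone operator theory and applications*, J. Mach. Learn. Res. **25**(2024).

[7] J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. **11**(1964), 263–287.

[8] L. Liu, *Approximation of fixed points of a strictly pseudocontractive mapping*, Proc. Amer. Math. Soc. **125**(1997), 1363–1366.

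[9] G. Lumer, R. S. Phillips, *Dissipative operators in a Banach space*, Pacific J. Math. **11**(1961), 679–698.

[10] M. Martín, J. Merí, M. Popov, *On the numerical index of real $L_p(\mu)$-spaces*, Israel J. Math. **184**(2011), 183–192.

[11] K. P. R. Sastry, G. V. R. Babu, *Approximation of fixed points of strictly pseudocontractive mappings on arbitrary closed, convex sets in a Banach space*, Proc. Amer. Math. Soc. **128**(2000), 2907–2909.

[12] Y. Yao, M. A. Noor, K. I. Noor, Y.-C. Liou, *On an iterative algorithm for variational inequalities in Banach spaces*, Math. Commun. **16**(2011), 95–104.

[13] E. H. Zarantonello, *Solving functional equations by contractive averaging*, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.
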